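\documentclass[10pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{The spectrum of Gaussian kernel matrices on random samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a set with non-empty interior, the Gaussian RKHS has the explicit orthonormal bases of \cite{Minh12}. On a finite sample its norm is governed by the kernel matrix, most of whose eigenvalues are exponentially small. For $m$ independent points in $\R^n$ we find the exact limiting distribution of the logarithms of these eigenvalues, in every dimension and throughout the range of widths $m^{-1/n}\ll\sigma\lesssim1$. There is a transition at $\sigma\asymp m^{-1/(2n)}$, where the limit is given by a Monge--Amp\`ere variational problem for every sampling distribution. We also obtain the law of large numbers for multivariate Vandermonde determinants.
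\end{abstract}

\maketitle

\section{Main Results}\label{section:results}

\begin{notation}
Let $x_1,x_2,\ldots$ be independent points of $\R^n$ with law $\mu$, and let $\sigma=\sigma_m>0$. The matrix
\[
G=\Big(\exp\Big(-\frac{|x_i-x_j|^2}{\sigma^2}\Big)\Big)_{i,j=1}^m
\]
has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Limits are taken as $m\to\infty$ with $n$ fixed.

For a real function $v$ on $\C^n$ put $v''=(\partial^2v/\partial z_i\partial\bar z_j)$. Let $\A$ be the set of smooth, compactly supported $v\le0$ with $I+v''\ge0$. With $dV$ denoting Lebesgue measure, the Monge--Amp\`ere energy of $v$ is
\[
\E(v)=\frac1{\pi^n}\int_0^1\!\!\int_{\C^n}(-v)\det(I+\tau v'')\,dV\,d\tau .
\]
For a finite measure $\nu$ on $\R^n\subset\C^n$ and $s>0$, put
\begin{equation}\label{eq:Phi}
\Phi(\nu,s)=\inf_{v\in\A}\Big\{\E(v)+\int(v+s)_+\,d\nu\Big\},\qquad
\Phi_\infty(\nu)=\inf_{v\in\A}\Big\{\E(v)+\int v\,d\nu\Big\}.
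\end{equation}
\end{notation}

\begin{theorem}[Critical widths]\label{theorem:critical}
Let $\mu$ be any Borel probability measure on $\R^n$, and let $m(\sigma^2/2)^n\to\rho\in(0,\infty)$. Almost surely, for all $s>0$,
\begin{equation}\label{eq:crit1}
\frac{\sigma^2}{2m}\log\det\big(I+e^{2s/\sigma^2}G\big)\longrightarrow\frac1\rho\,\Phi(\rho\mu,s).
\end{equation}
The limit is convex in $s$. At each $s$ where it is differentiable, almost surely
\begin{equation}\label{eq:crit2}
\frac1m\#\{i:\lambda_i>e^{-2s/\sigma^2}\}\longrightarrow\frac1\rho\,\partial_s\Phi(\rho\mu,s).
\end{equation}
If $\mu$ has a bounded density with compact support, then also, in $L^1$,
\begin{equation}\label{eq:crit3}
\frac{\sigma^2}{2m}\log\det G\longrightarrow\frac1\rho\,\Phi_\infty(\rho\mu)>-\infty.
\end{equation}
\end{theorem}

\begin{remark}
For $n=1$ we have $\E(v)=\pi^{-1}\int(-v+|\nabla v|^2/8)\,dV$, and \eqref{eq:Phi} is a classical obstacle problem, related to Rakhmanov's constrained equilibrium problem \cite{Rak}. For $n\ge2$ it is fully nonlinear.
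\end{remark}

Below the critical width the limit has a closed form.

\begin{theorem}[Narrow kernels]\label{theorem:narrow}
Let $\mu$ have any density $p\in L^1(\R^n)$. Suppose that $\sigma m^{1/n}\to\infty$ and $\sigma^2m^{1/n}\to0$. Let $\beta_n$ be the volume of the unit ball of $\R^n$. Almost surely, for all $r>0$,
\[
\frac1m\#\big\{i:\lambda_i>\exp(-\pi^2r^2\sigma^2m^{2/n})\big\}\longrightarrow\int_{\R^n}\min\{p(x),\beta_nr^n\}\,dx .
\]
\end{theorem}

\begin{remark}
If $\mu$ is uniform on the unit cube, the numbers $-\log\lambda_i/(\sigma^2m^{2/n})$ are thus distributed in the limit as $\pi^2|\xi|^2$, with $\xi$ uniform in the centered \emph{ball} of volume one. For the infinite lattice $m^{-1/n}\mathbb Z^n$, Poisson summation gives the same expression with $\xi$ in the centered \emph{cube} of volume one. The two laws agree only when $n=1$.
\end{remark}

Above the critical width, and in particular for a fixed kernel, $\mu$ enters through a single number. Write $dd^c=\frac i{2\pi}\partial\bar\partial$, and let $\omega_{FS}=dd^c\log(1+|z|^2)$ be the Fubini--Study form on $\PP^n\supset\C^n$. The pluricomplex energy \cite{BBGZ} of $\mu$ is
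\[
E^*(\mu)=\sup_v\Big\{\int_0^1\!\!\int_{\PP^n}v\,(\omega_{FS}+\tau\,dd^cv)^n\,d\tau-\int v\,d\mu\Big\},
\]
where $v$ runs over the smooth functions on $\PP^n$ with $\omega_{FS}+dd^cv\ge0$. Put
\[
h=1+\frac12+\dots+\frac1{n+1},\qquad L(\mu)=\int\log(1+|x|^2)\,d\mu-E^*(\mu)+1-h .
\]
For $n=1$ this is $L(\mu)=\iint\log|x-y|\,d\mu(x)\,d\mu(y)$.

\begin{theorem}[Wide kernels]\label{theorem:wide}
Let $\mu$ have a bounded density with compact support. Suppose that $\sigma$ is bounded and $\sigma^2m^{1/n}\to\infty$. Put $d=(n!\,m)^{1/n}$ and $\ell=\log(\sigma^2d/2)$. Then $L(\mu)$ is finite and, in probability,
\begin{gather}
\frac{\log\det G}{md}+\frac n{n+1}\,\ell\longrightarrow L(\mu)+\frac{nh}{n+1},\label{eq:wide1}\\
\frac1m\sum_{i=1}^m\Big|\frac{\log\lambda_i}{d\ell}+\Big(\frac im\Big)^{1/n}\Big|\longrightarrow0 .\label{eq:wide2}
\end{gather}
\end{theorem}

The proofs yield two more statements.

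\begin{corollary}\label{corollary:vdm}
Let $\mu$ have a bounded density with compact support, and let $N_d=\binom{n+d}n$. As $d\to\infty$,
\[
\frac1{dN_d}\log\big|\det(x_j^\alpha)_{j\le N_d,\,|\alpha|\le d}\big|^2\longrightarrow L(\mu)\qquad\text{in }L^1 .
\]
\end{corollary}

\begin{corollary}\label{corollary:optimal}
Replace the sample by arbitrary $m$-point configurations in a fixed compact set whose empirical measures converge weakly to $\mu$. Then in each of \eqref{eq:crit1}, \eqref{eq:crit3} and \eqref{eq:wide1}, the upper limit of the left side is at most the right side. To this order, no design with limiting distribution $\mu$ has a larger determinant than an independent sample.
\end{corollary}

We now compare these results with earlier work. The bases of \cite{SHS,Minh10,Minh12} give the norm of the Gaussian RKHS on any set with non-empty interior. On the sample, the squared norm of a vector of values $y$ is $y^TG^{-1}y$, so the semi-axes of the unit ball are the numbers $\sqrt{\lambda_i}$. The left side of \eqref{eq:crit2} is the normalized numerical rank of $G$, and $\log\det G$ is the complexity term in the Gaussian process likelihood.

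Comparison with the integral operator \cite{KG} describes the leading eigenvalues of $G$. Polynomial approximation gives upper bounds for all of them \cite{Belkin,AP}. Limit theorems are known when $\sigma m^{1/n}$ is constant \cite{Bor}, and when $\sigma\to\infty$ with $m$ fixed \cite{BU}. Finski \cite{Fin} found the logarithmic distribution of the small eigenvalues of Toeplitz operators with a fixed bounded symbol, a setting with no sampling. To our knowledge, none of the limits above was known for $n\ge2$. For example, the recent work \cite{PK} on estimating the width is confined to $n=1$ because its bounds for $\det G$ are univariate.

The difficulty lies in the lower bounds. For $n=1$ the Vandermonde determinant is a product over pairs of points, and Corollary \ref{corollary:vdm} is elementary. For $n\ge2$ there is no such product, and equidistribution together with separation gives no lower bound at all. Indeed, for large $d$, any $N_d$ points taken from a cubic grid with $\lceil N_d^{1/n}\rceil$ points per side lie on fewer than $d$ hyperplanes, so their determinant is zero.

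Our upper bounds follow the method of Berman and Boucksom \cite{BB}. On projective manifolds, the large deviation theory of \cite{Ber17} shows that \emph{some} configurations attain bounds of this kind. That independent points attain them is the type of statement that appears, for volume forms, as a hypothesis on the mean energy in \cite{Ber20}. The new step here is Proposition \ref{prop:loo}, which builds a nearly optimal competitor in \eqref{eq:Phi} out of the leave-one-out variances of the sample.

We do not determine the single smallest eigenvalue, nor the unregularized determinant in the range of Theorem \ref{theorem:narrow}.

\section{Proofs of Main Results}\label{section:proofs}

\subsection{Determinants and the Monge--Amp\`ere Energy}
We treat two cases together:
\begin{itemize}
\item the \emph{flat case}, where $\varphi(z)=|z|^2$, $k>0$ and $b_k=k^n$;
\item the \emph{projective case}, where $\varphi(z)=\log(1+|z|^2)$, $k$ is a positive integer and $b_k=n!N_k\sim k^n$.
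\end{itemize}
Put $\omega=dd^c\varphi$, $\Omega=\omega^n/n!$ and $\omega_v=\omega+dd^cv$. We abbreviate plurisubharmonic to psh. Let $\F_k$ be the space of entire functions with
\[
\|F\|^2=b_k\int_{\C^n}|F|^2e^{-k\varphi}\,\Omega<\infty .
\]
Its reproducing kernel is $e^{kz\cdot\bar w}$ in the flat case and $(1+z\cdot\bar w)^k$ in the projective case. The respective orthonormal bases are
\begin{equation}\label{eq:bases}
\sqrt{\frac{k^{|\alpha|}}{\alpha!}}\,z^\alpha,\qquad\qquad\sqrt{\frac{k!}{(k-|\alpha|)!\,\alpha!}}\,z^\alpha\quad(|\alpha|\le k).
\end{equation}
For $k=2/\sigma^2$, the first basis multiplied by $e^{-|x|^2/\sigma^2}$ is the basis $\phi_{\alpha,0}$ of \cite{Minh12}.

Let $\kappa_z$ be the reproducing kernel at $z$ divided by its norm. Thus $\la F,\kappa_z\ra=F(z)e^{-k\varphi(z)/2}$ and
\begin{equation}\label{eq:resolution}
b_k\int\kappa_z\otimes\kappa_z\;\Omega=I,
\end{equation}
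where $\kappa\otimes\kappa$ denotes $F\mapsto\la F,\kappa\ra\kappa$. Write $\kappa_j=\kappa_{x_j}$. In both cases $G$ will denote the Gram matrix of $\kappa_1,\dots,\kappa_m$. In the flat case its entries are $e^{-k|x_i-x_j|^2/2}$.

In the projective case let $\A$ be the set of smooth $v\le0$ on $\PP^n$ with $\omega_v\ge0$. In both cases put
\[
\E(v)=\frac1{n!}\int_0^1\!\!\int(-v)\,\omega_{\tau v}^n\,d\tau,
\]
and define $\Phi$ and $\Phi_\infty$ by \eqref{eq:Phi}. In the flat case this agrees with Section \ref{section:results}. Since $0\le(v+s)_+\le s$, the function $\Phi(\cdot,s)$ is $s$-Lipschitz for the total variation norm. Replacing $v$ by $(1-\delta)v$ shows that the infima may be restricted to those $v$ with $\omega_v>0$.

Let $w=w_\tau$ be a smooth path of smooth functions on $\PP^n$, or of Schwartz functions in the flat case. Integration by parts gives the standard formulas
\begin{equation}\label{eq:variation}
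\frac{d\E(w)}{d\tau}=-\frac1{n!}\int\dot w\,\omega_w^n,\qquad
\frac{d^2\E(w)}{d\tau^2}=-\frac1{n!}\int\big(\ddot w\,\omega_w^n-n\,d\dot w\wedge d^c\dot w\wedge\omega_w^{n-1}\big).
\end{equation}
Applied to segments, they show that $\E$ is decreasing and convex on $\A$. The last integrand is a positive multiple of the determinant of the complex Hessian of $(z,\zeta)\mapsto\varphi(z)+w_{\zeta+\bar\zeta}(z)$. Hence $\E(w_\tau)$ is concave in $\tau$ whenever that function is psh.

The next two lemmas pass from operators to functions and back. The first rests on the convexity argument of Donaldson \cite{Don}. The second is the usual Bergman kernel estimate, as in \cite{Lin,BB}.

\begin{lemma}\label{lemma:HtoV}
Let $H=I+\sum_jc_j\kappa_j\otimes\kappa_j$ be a finite sum with $c_j>0$, and put $u_H(z)=k^{-1}\log\la H^{-1}\kappa_z,\kappa_z\ra$. For every finite measure $\nu$,
\[
\Phi(\nu,s)\le\frac{\log\det H}{kb_k}+\int(u_H+s)_+\,d\nu .
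\]
\end{lemma}

\begin{proof}
Take an orthonormal basis $(e_i)$ with $He_i=e^{a_i}e_i$. For $0\le\tau\le1$ put
\[
w_\tau(z)=\frac1k\log\la H^{-\tau}\kappa_z,\kappa_z\ra=\frac1k\log\Big(1-\sum_{a_i>0}(1-e^{-\tau a_i})|\la e_i,\kappa_z\ra|^2\Big).
\]
The argument of the logarithm lies in $[\|H\|^{-1},1]$. The finitely many $e_i$ with $a_i>0$ lie in the span of the $\kappa_j$. So $w_\tau\le0$ is smooth, and it is a Schwartz function in the flat case. Moreover
\[
\varphi(z)+w_{\zeta+\bar\zeta}(z)=\frac1k\log\sum_i|e^{-a_i\zeta}e_i(z)|^2
\]
is psh. Since $w_0=0$, concavity, \eqref{eq:variation} and \eqref{eq:resolution} give
\[
\E(u_H)\le\frac{d}{d\tau}\Big|_{\tau=0}\E(w_\tau)=\frac1k\int\sum_ia_i|\la e_i,\kappa_z\ra|^2\,\Omega=\frac{\log\det H}{kb_k}.
\]
In the projective case $u_H\in\A$ and we are done. In the flat case take a smooth compactly supported $0\le\chi\le1$ equal to $1$ near $0$. Given $\delta\in(0,1)$, the function $(1-\delta)\chi(z/R)u_H(z)$ belongs to $\A$ for large $R$. Let $R\to\infty$ and then $\delta\to0$.
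\end{proof}

\begin{lemma}\label{lemma:VtoH}
Let $v\in\A$ with $\omega_v>0$. Define $T\ge I$ on $\F_k$ by $\la TF,F\ra=b_k\int|F|^2e^{-k(\varphi+v)}\Omega$. Then $T-I$ is of trace class and, as $k\to\infty$,
\[
\log\det T\le kb_k(\E(v)+o(1)),\qquad\la T^{-1}\kappa_z,\kappa_z\ra\le C_ve^{kv(z)}\quad\text{for all }z.
\]
\end{lemma}

\begin{proof}
Let $T_\tau$ be the operator associated with $\tau v$. Then $T_\tau-I=b_k\int(e^{-k\tau v}-1)\kappa_z\otimes\kappa_z\,\Omega$ is of trace class. Put
\[
B_\tau(z)=e^{-k\tau v(z)}\la T_\tau^{-1}\kappa_z,\kappa_z\ra=\sup_{F\ne0}\frac{|F(z)|^2e^{-k(\varphi+\tau v)(z)}}{\la T_\tau F,F\ra}.
\]
For $|\zeta|\le k^{-2/5}$ write $(\varphi+\tau v)(z+\zeta)=2\operatorname{Re}q(\zeta)+Q(\zeta)+O(k^{-6/5})$, where $q$ is a holomorphic polynomial and $Q$ is a positive definite Hermitian form. Averaging over the circles $e^{i\theta}\zeta$, we get
\[
\int_{|\zeta|\le k^{-2/5}}|F(z+\zeta)e^{-kq(\zeta)}|^2e^{-kQ(\zeta)}\,dV\ge|F(z)e^{-kq(0)}|^2\,\frac{(1-o(1))\pi^n}{k^n\det Q}.
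\]
Hence $B_\tau\le(1+o(1))\,\omega_{\tau v}^n/\omega^n$, uniformly in $z$ and $\tau\in[0,1]$. (On $\PP^n$, use finitely many affine charts.) Taking $\tau=1$ gives the second claim. The first follows by integrating
\[
\frac d{d\tau}\log\det T_\tau=\operatorname{tr}(T_\tau^{-1}\dot T_\tau)=kb_k\int(-v)B_\tau\,\Omega .\qedhere
\]
\end{proof}

If $H\ge I$, $H-I$ is of trace class and $\Lambda>0$, then
\begin{equation}\label{eq:hadamard}
\det(I+\Lambda G)\le\det\Big(H+\Lambda\sum_j\kappa_j\otimes\kappa_j\Big)\le\det H\prod_j\big(1+\Lambda\la H^{-1}\kappa_j,\kappa_j\ra\big).
\end{equation}
Here we used $\det(I+AB)=\det(I+BA)$, monotonicity of the determinant, and Hadamard's inequality.

\subsection{Maxima of Nearby Plurisubharmonic Functions}
Fix $s>0$. Let $\U$ be the set of functions $U:\C^n\to[-s,0]$ such that $\varphi+U$ is psh. We need the following classical facts; see \cite{BT,GZ}.

\begin{theorem}[Hartogs, Choquet, Bedford--Taylor]\label{theorem:classical}
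The set $\U$ is compact in $L^1_{\rm loc}(\C^n)$. If $U^i\to U$ in $\U$, then $\limsup U^i\le U$ everywhere, with equality outside a pluripolar set. Every non-empty subfamily of $\U$ has a countable subfamily with the same supremum outside a pluripolar set.
\end{theorem}

Call $\mu$ \emph{non-pluripolar} if it vanishes on pluripolar sets. Every measure with a density on $\R^n$ has this property. The point of the next lemma is that its bound does not depend on the number of functions.

\begin{lemma}\label{lemma:max}
Let $\mu$ be a non-pluripolar probability measure. For each $\varepsilon>0$ there is $\eta>0$ such that, if $U,U_1,\dots,U_l\in\U$ and $\int|U_j-U|\,d\mu\le\eta$ for all $j$, then
\[
\int\max(U,U_1,\dots,U_l)\,d\mu\le\int U\,d\mu+\varepsilon .
\]
\end{lemma}

\begin{proof}
We first recall, following Cegrell \cite{Ceg}, why $U^i\to U$ in $\U$ implies convergence in $L^1(\mu)$. By Theorem \ref{theorem:classical} and bounded convergence, $\int(U^i-U)_+\,d\mu\to0$. Let $W$ be the weak limit in $L^2(\mu)$ of a subsequence. By Mazur's lemma, suitable convex combinations of its tails converge to $W$ $\mu$-a.e. They also converge to $U$ in $\U$, so $W=U$ $\mu$-a.e.\ by Theorem \ref{theorem:classical}. Thus $\int U^i\,d\mu\to\int U\,d\mu$, and convergence in $L^1(\mu)$ follows.

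Suppose that the lemma fails. Then there are $U^i\in\U$ and finite sets $\mathcal V^i\subset\U$ with
\[
\max_{W\in\mathcal V^i}\int|W-U^i|\,d\mu\to0,\qquad\int(M^i-U^i)\,d\mu>\varepsilon,\quad\text{where }M^i=\max_{W\in\mathcal V^i}W .
\]
We may assume that $U^i\to U$ in $\U$. Let $S$ be the pointwise supremum of all $W\in\U$ that equal $U$ $\mu$-a.e. The last part of Theorem \ref{theorem:classical} shows that $S=U$ $\mu$-a.e.

Fix $z$, and choose $W^i\in\mathcal V^i$ with $W^i(z)=M^i(z)$. Pass to a subsequence along which $W^i(z)\to\limsup M^i(z)$ and $W^i\to W$ in $\U$. By the first paragraph, $W=U$ $\mu$-a.e. Hence $\limsup M^i(z)\le W(z)\le S(z)$. As $z$ is arbitrary, Fatou's lemma gives $\limsup\int M^i\,d\mu\le\int U\,d\mu=\lim\int U^i\,d\mu$, a contradiction.
\end{proof}

\subsection{The Leave-One-Out Construction}
Put
\[
\Lambda=e^{ks},\qquad Z=\log\det(I+\Lambda G).
\]
Adding one point increases $Z$ by an amount between $0$ and $\log(1+\Lambda)\le ks+1$. The bounded differences inequality \cite{McD} therefore gives
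\begin{equation}\label{eq:concentration}
\operatorname{Prob}\big(|Z-\EE Z|>\varepsilon m(ks+1)\big)\le2e^{-2\varepsilon^2m}.
\end{equation}

\begin{proposition}\label{prop:loo}
Let $\mu$ be non-pluripolar, and let $m,k\to\infty$ with $m/b_k\to\rho\in(0,\infty)$. Then $\liminf\EE Z/(kb_k)\ge\Phi(\rho\mu,s)$.
\end{proposition}

\begin{proof}
For a finite index set $J$ and numbers $t_j>0$, the ridge regression identity reads
\begin{equation}\label{eq:ridge}
\min_{a\in\C^J}\Big\{\Big\|\kappa_z-\sum_{j\in J}a_j\kappa_j\Big\|^2+\sum_{j\in J}t_j|a_j|^2\Big\}
=\Big\la\Big(I+\sum_{j\in J}t_j^{-1}\kappa_j\otimes\kappa_j\Big)^{-1}\kappa_z,\kappa_z\Big\ra .
\end{equation}
Let $p_J(z)$ be this quantity when every $t_j$ equals $\Lambda^{-1}$. It is the posterior variance at $z$, given observations at $(x_j)_{j\in J}$ with noise variance $\Lambda^{-1}$. As in Lemma \ref{lemma:HtoV}, the function $U_J=\max(k^{-1}\log p_J,-s)$ belongs to $\U$. It decreases as $J$ grows.

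\smallskip
\emph{Step 1: most points have little influence.}
The numbers $g(l)=\EE\int U_{\{1,\dots,l\}}\,d\mu$ are non-increasing and lie in $[-s,0]$. So there is a deterministic $l\in(m-\sqrt m,m]$ with
\[
g(l-1)-g(l)\le\eta^2,\qquad\text{where }\eta=(s/\lfloor\sqrt m\rfloor)^{1/2}\to0 .
\]
Discard the points after the $l$-th; this can only decrease $Z$. Write $p,U$ for the functions belonging to $J=\{1,\dots,l\}$, and $p_j,U_j$ for those belonging to $J\setminus\{j\}$. Call $j$ \emph{good} if $\int(U_j-U)\,d\mu\le\eta$, and \emph{bad} otherwise. By symmetry and Markov's inequality, the expected number of bad indices is at most $\eta l$.

\smallskip
\emph{Step 2: a new noise level at each point.}
Let $\widehat G=G+\Lambda^{-1}I$. By the Schur complement formula,
\[
D_j:=\frac1{(\widehat G^{-1})_{jj}}=\Lambda^{-1}+p_j(x_j).
\]
Put $t_j=D_j$ for good $j$ and $t_j=\Lambda^{-1}$ for bad $j$, and define
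\[
H=I+\sum_{j=1}^lt_j^{-1}\kappa_j\otimes\kappa_j .
\]
Let $D=\operatorname{diag}(D_j)$. The positive matrix $D^{1/2}\widehat G^{-1}D^{1/2}$ has trace $l$, so the inequality of arithmetic and geometric means gives $\det(\widehat G+D)\le2^l\det\widehat G$. Since $t_j\le D_j$,
\[
\det H=\frac{\det(G+\operatorname{diag}(t_j))}{\prod_jt_j}\le\frac{2^l\det\widehat G}{\prod_jt_j}=\frac{2^le^Z}{\prod_{j\text{ good}}(1+\Lambda p_j(x_j))}.
\]
Now $\log(1+\Lambda p_j(x_j))\ge k(U_j(x_j)+s)$, and the right side lies in $[0,ks]$. The point $x_j$ is independent of the function $U_j$, so $\EE\,U_j(x_j)=g(l-1)\ge g(l)$. Summing over all $j$ and subtracting $ks$ for each bad one, we obtain
\begin{equation}\label{eq:step2}
\EE Z\ge\EE\log\det H+kl\,\EE\int(U+s)\,d\mu-ks\eta l-l\log2 .
\end{equation}

\smallskip
\emph{Step 3: the extra noise hardly changes the variance.}
Fix $z$, and let $a^0$ attain the minimum that defines $p(z)$. The function being minimized equals $p(z)+(a-a^0)^*\widehat G(a-a^0)$. Minimizing it under the constraint $a_j=0$ gives
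\[
p_j(z)=p(z)+D_j|a_j^0|^2 .
\]
Use $a^0$ as a competitor in \eqref{eq:ridge} with the weights $t_j$ of Step 2. This gives
\[
e^{ku_H(z)}\le p(z)+\sum_{j\text{ good}}D_j|a^0_j|^2\le p(z)+\sum_{j\text{ good}}p_j(z).
\]
Consequently
\[
\max(u_H,-s)\le\max\Big(U,\max_{j\text{ good}}U_j\Big)+\frac{\log(l+1)}k .
\]
We have $l=O(k^n)$ and $\eta\to0$. By Lemma \ref{lemma:max},
\[
\int(u_H+s)_+\,d\mu\le\int(U+s)\,d\mu+o(1),
\]
where the $o(1)$ does not depend on the sample. Insert this into \eqref{eq:step2}, and apply Lemma \ref{lemma:HtoV} with $\nu=(l/b_k)\mu$:
\[
\frac{\EE Z}{kb_k}\ge\EE\Big[\frac{\log\det H}{kb_k}+\frac l{b_k}\int(u_H+s)_+\,d\mu\Big]-o(1)\ge\Phi\Big(\frac l{b_k}\mu,s\Big)-o(1).
\]
Since $l/b_k\to\rho$, the proof is complete.
\end{proof}

\subsection{Critical Widths}
We first show that mass on a pluripolar set does not affect $\Phi$.

\begin{lemma}\label{lemma:polar}
In the flat case, let $\nu'$ be the restriction of a finite measure $\nu$ to the complement of a pluripolar Borel set $S$. Then $\Phi(\nu,s)=\Phi(\nu',s)$.
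\end{lemma}

\begin{proof}
Only the inequality $\le$ needs proof. Fix $\delta\in(0,1)$ and a compact $S'\subset S$ with $\nu(S\setminus S')<\delta$. Choose $w_0\in\A$ with $w_0<-s/\delta$ on $S'$. For example, $-cR^2\chi(z/R)$ will do, with $\chi$ as in Lemma \ref{lemma:HtoV}, $c$ small and $R$ large. By Josefson's theorem \cite{GZ} there is a psh function $\psi\not\equiv-\infty$ on $\C^n$ which is $-\infty$ on $S'$. We may assume that $\psi\le0$ on an open ball $B$ containing the support of $w_0$.

For $\eta>0$, extend $\max(\eta\psi,w_0)$ by zero outside $B$, and mollify it on a small scale. This gives $w\in\A$ with $w<-s/\delta$ on $S'$ and $\sup|w|\le\sup|w_0|$. Also $|w|\le\eta|\tilde\psi|$, where $\tilde\psi$ is the mollification of $\psi$. For a compact $B'\subset B$, the Chern--Levine--Nirenberg inequality \cite{GZ} states that
\[
\int_{B'}|\tilde\psi|\,(dd^cu)^n\le C\|\tilde\psi\|_{L^1(B)}\|u\|^n_{L^\infty(B)}
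\]
for bounded psh $u$. With $u=\varphi+\tau w$ it gives $\E(w)\le C'\eta$, where $C'$ does not depend on $\eta$. Choose $\eta$ so that $\E(w)\le1$.

Given $v\in\A$, put $v_\delta=(1-\delta)v+\delta w$. Then $\E(v_\delta)\le\E(v)+\delta$ by convexity, $v_\delta\le-s$ on $S'$, and $v_\delta\le v+\delta\sup|v|$. Use $v_\delta$ in \eqref{eq:Phi} and let $\delta\to0$.
\end{proof}

\begin{proposition}\label{prop:limit}
In either case, let $m,k\to\infty$ with $m/b_k\to\rho\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Let $\mu$ be arbitrary in the flat case and non-pluripolar in the projective case. Then $\EE Z/(kb_k)\to\Phi(\rho\mu,s)$.
\item[(b)] Let $\mu$ have a bounded density with compact support, and let $m\le N_k$ in the projective case. Then $\log\det G/(kb_k)\to\Phi_\infty(\rho\mu)>-\infty$ in $L^1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $v\in\A$ with $\omega_v>0$. Lemma \ref{lemma:VtoH} and \eqref{eq:hadamard} give, uniformly over all configurations,
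\begin{equation}\label{eq:upper}
\frac Z{kb_k}\le\E(v)+\frac1{b_k}\sum_{j=1}^m(v(x_j)+s)_++o(1).
\end{equation}
Taking expectations yields the upper bound.

For non-pluripolar $\mu$ the lower bound is Proposition \ref{prop:loo}. In general, countable unions of pluripolar sets are pluripolar, so there is a pluripolar Borel set $S$ of largest $\mu$-measure. The restriction $\mu'$ of $\mu$ to its complement is non-pluripolar. Discard the points in $S$ and condition on the number that remain. The law of large numbers, Proposition \ref{prop:loo} and Fatou's lemma give $\liminf\EE Z/(kb_k)\ge\Phi(\rho\mu',s)$. This also holds, trivially, if $\mu'=0$. Now apply Lemma \ref{lemma:polar}.

(b) Let $Q$ be a cube containing the support of $\mu$. Let $P_j$ be the distance from $\kappa_j$ to the span of the other $\kappa_i$. Condition on the points other than $x_j$. By counting dimensions, there is a real polynomial $F$ vanishing at them with $\sup_Q|F|=1$. Its degree is at most $Ck$, and at most $k$ in the projective case. Bernstein's growth estimate, applied in each variable, bounds its coefficients by $e^{Ck}$. So \eqref{eq:bases} gives $\|F\|\le e^{Ck}$, and
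\[
P_j\ge|\la F,\kappa_j\ra|/\|F\|\ge e^{-Ck}|F(x_j)| .
\]
The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that
\[
\sup_Q|F|\le(4n|Q|/|Y|)^{\deg F}\sup_Y|F|
\]
for measurable $Y\subset Q$ of positive measure. As the density is bounded, it follows that
\[
\operatorname{Prob}(P_j^2<e^{-ky})\le Ce^{-y/C}\qquad(y>0).
\]
In particular $G$ is almost surely invertible, and $(G^{-1})_{jj}=P_j^{-2}$. By Hadamard's inequality,
\[
0\le Z-ksm-\log\det G=\log\det(I+e^{-ks}G^{-1})\le\sum_j\log(1+e^{-ks}P_j^{-2}).
\]
The right side has expectation at most $m\log2+Ckm\,e^{-s/C}$, with $C$ independent of $s$. Since $Z\ge0$, taking $s=1$ shows that $\EE\log\det G\ge-Ckm$.

By (a) and \eqref{eq:concentration}, $(Z-ksm)/(kb_k)$ converges in $L^1$ to
\[
\Phi(\rho\mu,s)-\rho s=\inf_{v\in\A}\Big\{\E(v)+\rho\int\max(v,-s)\,d\mu\Big\}.
\]
By the preceding estimates this is bounded below uniformly in $s$. It decreases to $\Phi_\infty(\rho\mu)$ as $s\to\infty$, and (b) follows.
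\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:critical}}]
Take the flat case with $k=2/\sigma^2$. Proposition \ref{prop:limit}(a), \eqref{eq:concentration} and the Borel--Cantelli lemma give \eqref{eq:crit1} for all rational $s$. It extends to all $s$ because the left side is monotone and the right side is continuous. The left side differs by at most $(\log2)/k$ from
\[
\frac1m\sum_i(s+k^{-1}\log\lambda_i)_+ .
\]
This function of $s$ is convex, and its left derivative is the left side of \eqref{eq:crit2}. One-sided derivatives of convergent convex functions converge wherever the limit is differentiable, which proves \eqref{eq:crit2}. Finally, \eqref{eq:crit3} is Proposition \ref{prop:limit}(b).
\end{proof}

\subsection{Narrow Kernels}
We stay in the flat case, and begin by solving \eqref{eq:Phi} on a large cube $Q_B=[-B/2,B/2]^n$. For $a,q\ge0$ put
\[
e(a)=\frac1{(2\pi)^n}\int_{\R^n}\Big(a-\frac{|\xi|^2}2\Big)_+d\xi,\qquad\theta(q,s)=\min_{a\ge0}\{e(a)+q(s-a)_+\}.
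\]
Then $\theta$ is $s$-Lipschitz in $q$, $\theta(0,s)=0$, and
\begin{equation}\label{eq:theta}
\partial_s\theta(q,s)=\min\{q,e'(s)\}=\min\big\{q,\beta_n(\sqrt{2s}/2\pi)^n\big\}.
\end{equation}

\begin{lemma}\label{lemma:cube}
Let $\Phi_B(q)=\Phi(q\,dx|_{Q_B},s)$. Then $\Phi_B(q)/B^n\to\theta(q,s)$ as $B\to\infty$.
\end{lemma}

\begin{proof}
Write $z=x+iy$. Let $g\le0$ be smooth and compactly supported on $\R^n$, with $\psi=2|y|^2+g$ convex. The energy of $z\mapsto g(y)$ per unit volume in $x$ is
\[
\E_0(g)=\frac1{(4\pi)^n}\int_0^1\!\!\int(-g)\det(4I+\tau\nabla^2g)\,dy\,d\tau=\frac1{(2\pi)^n}\int\Big(\psi^*(2\xi)-\frac{|\xi|^2}2\Big)d\xi,
\]
where $\psi^*$ is the Legendre transform. To see the second equality, put $\psi_\tau=2|y|^2+\tau g$ for $\tau<1$, note that $(\partial_\tau\psi_\tau^*)(\nabla\psi_\tau(y))=-g(y)$, and substitute $2\xi=\nabla\psi_\tau(y)$. Since $\psi^*(2\xi)\ge\max(-g(0),|\xi|^2/2)$, we get
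\begin{equation}\label{eq:E0}
\E_0(g)\ge e(-g(0)).
\end{equation}

\emph{Upper bound.} Let $g_a(y)=-2(\sqrt{a/2}-|y|)_+^2$. Then $g_a(0)=-a$, the function $2|y|^2+g_a$ is convex, and its Legendre transform at $2\xi$ is $\max(a,|\xi|^2/2)$. Let $g$ be $1-\delta$ times a mollification of $g_a$ on the scale $\delta$. As $\delta\to0$, the Legendre transforms converge uniformly and coincide outside a fixed ball. So $\E_0(g)\to e(a)$ and $g(0)\to-a$.

We have $4I+\nabla^2g\ge4\delta I$. Hence $v(z)=\chi(x)g(y)$ belongs to $\A$ whenever the cutoff $0\le\chi\le1$ has small enough first and second derivatives. We can take $\chi=1$ on $Q_B$, with support in the interior of $Q_{B+C}$, where $C$ depends on $g$ but not on $B$. Then $\E(v)=B^n\E_0(g)+O(B^{n-1})$. Let $B\to\infty$, then $\delta\to0$, and minimize over $a$.

\emph{Lower bound.} The same construction with $a=s+1$ gives $w_0\in\A$ with $w_0\le-s$ on $Q_B$. It is supported in the interior of $Q_{B'}+i\R^n$, where $B'=B+C$. Given $v\in\A$, let $\tilde v\le\tilde w$ be the mollifications of $v$ and $\max(v,w_0)$ on a small scale. Both lie in $\A$, and $\tilde w$ is supported in the interior of $Q_{B'}+i\R^n$.

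Extend $\tilde w$ periodically in $x$ with period $B'$, and let $g(y)$ be the average of its real translates. Formulas \eqref{eq:variation} hold for the energy of one period, which is therefore convex. So
\[
\E(\tilde v)\ge\E(\tilde w)\ge B'^n\E_0(g),\qquad\int_{Q_{B'}}(\tilde w+s)_+\,dx\ge B'^n(g(0)+s)_+ .
\]
Combine these with \eqref{eq:E0} and let the scale of mollification tend to zero:
\[
\E(v)+q\int_{Q_B}(v+s)_+\,dx+qs(B'^n-B^n)\ge B'^n\theta(q,s).
\]
Take the infimum over $v$, divide by $B^n$, and let $B\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:narrow}}]
This time put $k=\sigma^2m^{2/n}/2$ and $R=m^{1/n}/k$. Both tend to infinity, and $k^nR^n=m$. After the points are multiplied by $R$, the kernel becomes $e^{-k|x-x'|^2/2}$. We claim that, for each $s>0$,
\begin{equation}\label{eq:narrowmean}
\frac{\EE Z}{km}\longrightarrow\int\theta(p(x),s)\,dx .
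\end{equation}
Given this, we use \eqref{eq:concentration} and differentiate as in the proof of Theorem \ref{theorem:critical}. The theorem then follows from \eqref{eq:theta} with $s=2\pi^2r^2$.

One point changes $Z$ by at most $ks+1$. So replacing the sample by a Poisson process of intensity $mp$ changes $\EE Z$ by $O(k\sqrt m)$. Replacing $p$ by another intensity $\tilde p$ changes it by at most $(ks+1)m\|p-\tilde p\|_1$. We may therefore assume that the dilated points form a Poisson process of intensity $k^np(x/R)$, where $p$ is a finite non-negative combination of indicators of disjoint cubes.

Consider a cube of side $B$ on which the intensity is the constant $k^nq$. By Proposition \ref{prop:limit}(a), and the same comparison between Poisson and fixed sample sizes, the expected value of $Z$ for the points of that cube alone is $k^{n+1}(\Phi_B(q)+o(1))$.

Tile $\R^n$ by cubes of side $B$. The tiles on which the intensity is not constant hold $o(m)$ points on average. By Fischer's inequality, the determinant of $I+\Lambda G$ is at most the product of the determinants of its diagonal blocks. Hence
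\[
\limsup\frac{\EE Z}{km}\le\int\frac{\Phi_B(p(x))}{B^n}\,dx .
\]

For the lower bound, fix $B_0>\sqrt{2s}$ and tile by cubes of side $B+B_0$. Keep only the points in the concentric cubes of side $B$. Their Gram matrix is $G_0+G_1$, where $G_0$ is its block diagonal part. On positive semidefinite matrices, $A\mapsto\log\det(I+\Lambda A)$ is $\Lambda$-Lipschitz for the trace norm. The trace norm of $G_1$ is at most the sum of its entries, so
\[
\Lambda\,\EE\|G_1\|_1\le Ce^{ks}mk^n\int_{|x|\ge B_0}e^{-k|x|^2/2}\,dx=o(m).
\]
Therefore
\[
\liminf\frac{\EE Z}{km}\ge\int\frac{\Phi_B(p(x))}{(B+B_0)^n}\,dx .
\]
Letting $B\to\infty$ and using Lemma \ref{lemma:cube}, we obtain \eqref{eq:narrowmean}.
\end{proof}

\subsection{Wide Kernels}
In this subsection $G$ is the Gaussian matrix and $k=2/\sigma^2$, while $\varphi$, $\A$ and $\E$ refer to the projective case.

\begin{proof}[\textbf{Proof of Corollary \ref{corollary:vdm}}]
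Let $m=N_d$, and let $G^P$ be the projective Gram matrix of degree $d$. Apply Proposition \ref{prop:limit}(b) with $\rho=1/n!$. The expression $n!\,\E(v)+\int v\,d\mu$ is unchanged when a constant is added to $v$, so
\begin{equation}\label{eq:projective}
\frac{\log\det G^P}{md}\longrightarrow\inf_{v\in\A}\Big\{n!\,\E(v)+\int v\,d\mu\Big\}=-E^*(\mu)>-\infty
\end{equation}
in $L^1$. By \eqref{eq:bases},
\[
\det G^P=|\det(x_j^\alpha)|^2\prod_je^{-d\varphi(x_j)}\prod_{|\alpha|\le d}\frac{d!}{(d-|\alpha|)!\,\alpha!}.
\]
By Stirling's formula, the logarithm of the last product, divided by $md$, tends to the mean of $-\sum_{i=0}^n\tau_i\log\tau_i$ over the standard simplex. That mean is $h-1$. The law of large numbers for $\varphi(x_j)$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:wide}}]
We have $\ell=\log(d/k)\to\infty$ and $\ell=O(\log m)$. Adding a point cannot increase $\det G$, and changing $d$ by $O(1)$ changes $md\ell$ by $O(m\ell)=o(md)$. So in proving \eqref{eq:wide1} we may take $d$ to be an integer and $m=N_d$.

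The function $f(\tau)=\tau+(1-\tau)\log(1-\tau)$ increases from $0$ to $1$ on $[0,1]$. For $|\alpha|\le d$, Stirling's formula gives
\begin{equation}\label{eq:A}
A_\alpha:=\frac{k^{|\alpha|}(d-|\alpha|)!}{d!},\qquad\log A_\alpha=-|\alpha|\ell+d\,f(|\alpha|/d)+O(\log d).
\end{equation}
We also have
\begin{equation}\label{eq:sums}
\sum_{|\alpha|\le d}|\alpha|=\frac{n}{n+1}\,md,\qquad\frac1m\sum_{|\alpha|\le d}f\Big(\frac{|\alpha|}d\Big)\to\int_0^1n\tau^{n-1}f(\tau)\,d\tau=1-\frac h{n+1}.
\end{equation}

\emph{Lower bound.} Expand the Gaussian kernel in its orthonormal basis and keep the terms with $|\alpha|\le d$. This decreases $G$ as a quadratic form. Comparing the two bases in \eqref{eq:bases}, we find
\[
\det G\ge\det G^P\prod_je^{d\varphi(x_j)-k|x_j|^2}\prod_{|\alpha|\le d}A_\alpha .
\]
Since $k=o(d)$, it follows from \eqref{eq:projective}--\eqref{eq:sums} that, up to an error tending to zero in probability, the left side of \eqref{eq:wide1} is at least
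\[
-E^*(\mu)+\int\varphi\,d\mu+1-\frac h{n+1}=L(\mu)+\frac{nh}{n+1}.
\]

\emph{Upper bound.} Fix $\eta\in(0,1)$ and $v\in\A$ with $\omega_v>0$, and put $d'=\lfloor(1+\eta)d\rfloor$. Let $T$ be the operator of Lemma \ref{lemma:VtoH} on the projective space $\F_{d'}$. Let $\Pi F$ be the Taylor polynomial of $F$ of degree $d'$. On the flat space $\F_k$, define $H\ge I$ by
\[
\la HF,F\ra=\|F\|^2+e^{d\ell}\la T\Pi F,\Pi F\ra_{\F_{d'}} .
\]
Suppose that the points lie in the ball $|x|\le R$. For such $x$, Lemma \ref{lemma:VtoH} gives
\[
|\Pi F(x)|^2\le C_ve^{d'(\varphi+v)(x)}\la T\Pi F,\Pi F\ra_{\F_{d'}}.
\]
Since $k\le d$ for large $m$, we have for every integer $j\ge0$
\begin{equation}\label{eq:tail}
\sum_{|\alpha|\ge j}\frac{k^{|\alpha|}x^{2\alpha}}{\alpha!}\le\sum_{i\ge j}\frac{(kR^2)^i}{i!}\le e^{-j\ell+dR^2}.
\end{equation}
Thus $|F(x)-\Pi F(x)|^2\le e^{-d'\ell+dR^2}\|F\|^2$. As $(d'-d)\ell/d\to\infty$, the two bounds imply, for large $m$,
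\begin{equation}\label{eq:Hdiag}
\la H^{-1}\kappa_x,\kappa_x\ra=\sup_{F\ne0}\frac{|F(x)|^2e^{-k|x|^2}}{\la HF,F\ra}\le Ce^{-d\ell+d'(\varphi+v)(x)} .
\end{equation}

Let $A'$ be the diagonal matrix with entries $A'_\alpha$, $|\alpha|\le d'$, defined as in \eqref{eq:A} with $d'$ in place of $d$. By \eqref{eq:bases} and $T^{-1}\le I$,
\[
\det H=\det(I+e^{d\ell}A'^{1/2}TA'^{1/2})=\det T\,\det(T^{-1}+e^{d\ell}A')\le\det T\prod_{|\alpha|\le d'}(1+e^{d\ell}A'_\alpha).
\]
For $|\alpha|\le d$, the logarithm of the corresponding factor is at most
\[
(d-|\alpha|)\ell+d\,f(|\alpha|/d)+\eta d+O(\log d).
\]
There are $O(\eta m)$ other factors, and each has logarithm $O(d)$. By \eqref{eq:sums} and Lemma \ref{lemma:VtoH},
\[
\frac{\log\det H}{md}\le\frac\ell{n+1}+1-\frac h{n+1}+n!\,\E(v)+O_v(\eta)+o(1).
\]
Letting $\Lambda\to\infty$ in \eqref{eq:hadamard} gives $\det G\le\det H\prod_j\la H^{-1}\kappa_j,\kappa_j\ra$. With \eqref{eq:Hdiag} we conclude that
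\begin{equation}\label{eq:upperwide}
\frac{\log\det G}{md}+\frac{n\ell}{n+1}\le1-\frac h{n+1}+n!\,\E(v)+\frac1m\sum_j(\varphi+v)(x_j)+O_v(\eta)+o(1).
\end{equation}
Let $m\to\infty$, then $\eta\to0$, and take the infimum over $v$. This proves \eqref{eq:wide1}.

For \eqref{eq:wide2}, list the multi-indices as $\alpha_1,\alpha_2,\ldots$ in order of degree. The terms of degree less than $|\alpha_i|$ contribute a matrix of rank less than $i$ to $G$. Bounding the trace of the remainder by \eqref{eq:tail}, we get $\lambda_i\le me^{-|\alpha_i|\ell+dR^2}$. Also $|\alpha_i|/d=(i/m)^{1/n}+O(1/d)$. So the numbers $\log\lambda_i/(d\ell)+(i/m)^{1/n}$ are at most $o(1)$, uniformly in $i$. Their mean tends to zero by \eqref{eq:wide1}, and hence so does the mean of their absolute values.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{corollary:optimal}}]
The bounds \eqref{eq:upper} and \eqref{eq:upperwide} hold for arbitrary points in a fixed ball, and the points enter them only through averages of continuous functions. This proves the claim for \eqref{eq:crit1} and \eqref{eq:wide1}. For \eqref{eq:crit3}, use $\log\det G\le Z-ksm$ and let $s\to\infty$.
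\end{proof}

\end{document}
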